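# Approximation Guarantees for Variational Bayesian Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian optimal experimental design (BOED) replaces the expected information gain (EIG) by a tractable bound. When the variational family misses the true posterior, this bound has a bias that training cannot remove, and the chosen design comes with no guarantee. We prove that for every log-concave likelihood, simple families capture a fixed fraction of the EIG. Under a Gaussian prior, a Gaussian variational posterior captures at least one half. Adding $K$ Gaussian layers raises the fraction to $1-\mathcal O(K^{-2})$, and this rate is optimal for that family. Under a well-conditioned non-Gaussian prior, affine images of the prior capture a constant fraction. The guarantees do not depend on the dimension, the amount of data or the smoothness of the likelihood, and they cover implicit likelihoods and adaptive policies. Laplace, reverse-KL and mean-field approximations admit no such guarantee.

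## 1 Introduction

Choosing doses in a trial, questions in a survey or observation times in an epidemic requires us to predict how much each option will teach us. BOED makes this prediction from a prior $p(\theta)$ and a likelihood $p(y|\theta,d)$. It scores a design $d$ by the mutual information between the parameter and the outcome [26],

$$\mathrm{EIG}(d)=\mathbb E_{p(y,\theta|d)}\left[\log\frac{p(\theta|y,d)}{p(\theta)}\right].$$

The posterior in this formula is rarely available. Foster et al. [16] proposed replacing it by an amortized variational approximation. They showed that the resulting estimator converges at the Monte Carlo rate, under assumptions on the optimization, to the best bound the family can express. Their error decomposition leaves one term uncontrolled, namely the gap between that bound and the EIG.

This gap decides whether the method finds good designs. It varies with $d$, so it can change which design looks best. The experiments in [16] suggest that it is often harmless: misspecified Gaussian families did well, and beat the Laplace method even though that method is also Gaussian. To our knowledge, no general theorem explains this.

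We give such a theorem. For any Gaussian prior and any likelihood that is log-concave in $\theta$, the best Gaussian variational bound $\mathcal L_0$ satisfies

$$\mathcal L_0(d)\le \mathrm{EIG}(d)\le 2\,\mathcal L_0(d).$$

A design or adaptive policy that maximizes $\mathcal L_0$ therefore gathers at least half as much information as the optimal one. The posterior may be far from Gaussian. It may, for example, be the prior restricted to an arbitrary polytope.

We then show that $\mathcal O(\varepsilon^{-1/2})$ Gaussian layers reduce the relative gap to $\varepsilon$, uniformly over all these models, and that this many are needed. We also extend the constant-factor guarantee to non-Gaussian priors. The main tool is a dimension-free strengthening of the entropy form of Bourgain's slicing theorem, in which the dimension is replaced by the amount of variance that the experiment removes.

## 2 Background

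Throughout, $\theta\in\mathbb R^n$, and $c,C$ denote positive universal constants.

**Assumption 1.** For each design $d$, the EIG is finite, and the likelihood $p(y|\theta,d)$ is a log-concave function of $\theta$ for each $y$.

The likelihood may vanish or be discontinuous, and $y$ may lie in any space. The assumption covers linear, logistic, probit, multinomial logit and Poisson regression. It also covers censored or quantized linear measurements with log-concave noise.

For any conditional density $q$, the Barber–Agakov bound [4, 16] is

$$\mathcal L_{\rm post}(d;q)=\mathbb E\left[\log\frac{q(\theta|y,d)}{p(\theta)}\right]=\mathrm{EIG}(d)-\mathbb E\,\mathrm{KL}\big(p(\theta|y,d)\,\|\,q(\theta|y,d)\big).\tag{1}$$

We study its supremum over a family whose parameters may be arbitrary functions of $y$. Error from training, or from a restricted amortization network, enters separately in Corollary 1.

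Let $\mu$ have mean $m$, covariance $A$ and entropy $H[\mu]$. Its forward KL divergence to the nearest Gaussian is

$$G(\mu)=\mathrm{KL}\big(\mu\,\|\,\mathcal N(m,A)\big)=\tfrac12\log\det(2\pi eA)-H[\mu].$$

For a matrix $B\succeq0$, we call $\mu$ *$B$-log-concave* if it has a density $e^{-V}$ with $V(x)-\frac12x^\top Bx$ convex. By the Brascamp–Lieb inequality, the eigenvalues $\lambda_i$ of $AB$ then lie in $[0,1]$. We define the two deficits

$$\tau=\sum_i(1-\lambda_i),\qquad \Lambda=-\sum_i\log\lambda_i\ \ge\ \tau .$$

Each of $G,\tau,\Lambda$ is invariant under affine changes of coordinates. Under Assumption 1 and a Gaussian prior with covariance $\Sigma_0$, every posterior is $\Sigma_0^{-1}$-log-concave.

## 3 Variational Families

We describe three families and state the lemma that controls each one. The proofs are in Appendix A.

**Gaussian posterior $\mathcal L_0$.** Let the prior be Gaussian with covariance $\Sigma_0$, and let $m_y,\Sigma_y$ be the posterior mean and covariance. Among Gaussian $q$, the bound (1) is maximized by matching these moments [28]. This gives

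$$\mathcal L_0(d)=\tfrac12\,\mathbb E\log\frac{\det\Sigma_0}{\det\Sigma_y},\qquad \mathrm{EIG}(d)-\mathcal L_0(d)=\mathbb E\,G\big(p(\theta|y,d)\big).\tag{2}$$

Thus $\mathcal L_0$ is also the Bayesian D-optimality criterion based on the posterior covariance [29].

**Lemma 1.** *Every $B$-log-concave distribution satisfies $G\le\tau$. If $B\succ0$, it also satisfies*

$$G\le\tfrac13\tau+\tfrac16\Lambda\le\tfrac12\Lambda .$$

**Layered posterior $\mathcal L_K$.** To tighten the bound we add auxiliary variables [1], in the style of a diffusion model [31]. For $k=1,\dots,K$, draw $z_k$ from $r_k=\mathcal N(\theta,\Gamma_k)$, where $\Gamma_k\succ0$ may depend on $(y,z_{<k})$. Define

$$\mathcal L_K(d)=\sup\ \mathbb E\left[\log\frac{q(\theta|y,z_{1:K})\prod_kq(z_k|y,z_{<k})}{p(\theta)\prod_kr_k(z_k|\theta,y,z_{<k})}\right],$$

with the supremum over the $\Gamma_k$ and over Gaussian conditionals $q$. Moment matching is again optimal. By the chain rule for KL divergence, the gap to the EIG for given $\Gamma_k$ is

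$$\sum_{k=1}^K\mathbb E\,G(z_k\,|\,y,z_{<k})+\mathbb E\,G(\theta\,|\,y,z_{1:K}),\tag{3}$$

where $G$ is applied to the indicated conditional laws.

The next lemma bounds what one layer costs and how much deficit it removes. Here $C_P\ge4$ is a universal Poincaré constant for isotropic log-concave distributions [5].

**Lemma 2.** *Let $\theta$ be $B$-log-concave with covariance $A$ and deficit $\tau$. For $\rho\in(0,1)$, put $h=\rho/(1-\rho)$ and $z|\theta\sim\mathcal N(\theta,A/h)$. Then $\theta|z$ is $(B+hA^{-1})$-log-concave, and its deficit $\tau'$ satisfies $\mathbb E\tau'\ge(1-\rho)\tau$. If $\rho\le1/3$, then*

$$\mathbb E\tau'\le\left(1-\tfrac23\rho\right)\tau,\qquad G(z)\le\tau\min\left\{\tfrac13\rho^2,\ \tfrac34C_P\rho^3\right\}.$$

**Affine posterior $\mathcal L_{\rm aff}$.** For a non-Gaussian prior we take $q(\theta|y)$ to be the prior density evaluated at $F_y\theta+s_y$, multiplied by $|\det F_y|$. We write $\mathcal L_{\rm aff}(d)$ for the supremum of (1) over invertible $F_y$ and shifts $s_y$. For a Gaussian prior this equals $\mathcal L_0$.

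**Lemma 3.** *Let $\pi\propto e^{-W}$, with $W\in C^2$ and $I\preceq\nabla^2W\preceq\beta I$. Let $\mu\propto\pi\ell$ with $\ell$ log-concave, and let $\lambda_i$ be the eigenvalues of the covariance of $\mu$. Put $b=\mathbb E_\mu\nabla W$ and $P=\mathbb E_\mu\nabla^2W-\mathrm{Cov}_\mu(\nabla W)$. Then $P\succeq0$ and*

$$\mathrm{KL}(\mu\|\pi)\le C\beta\Big(|b|^2+\log(e\beta)\operatorname{tr}P+\sum_i\big(\log\tfrac1{\beta\lambda_i}-3\big)_+\Big).$$

**Implicit likelihoods.** All three bounds use only simulations from the model and the prior density. Suppose there are nuisance variables $\psi$, with $(\theta,\psi)$ jointly Gaussian and $p(y|\theta,\psi,d)$ log-concave in $(\theta,\psi)$. By Prékopa's theorem, the intractable likelihood $p(y|\theta,d)$ is log-concave, so our results apply.

**Sequential BOED.** A policy chooses each $d_t$ from the earlier outcomes. For a fixed history, the likelihood $\prod_tp(y_t|\theta,d_t)$ is log-concave. We may therefore let $d$ denote a whole policy and $y$ its history. The guarantees then compare total information with that of the best non-myopic policy, at any horizon.

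**Selecting a family.** Table 1 summarizes the results. The Gaussian family needs only a mean and a covariance. Layers are useful when designs must be compared more finely.

| Method | Prior | Guaranteed fraction of the optimal EIG |
|---|---|---|
| $\mathcal L_0$ | Gaussian | $1/2$ |
| $\mathcal L_K$ | Gaussian | $1-\min\{6/(K+2),\,C/K^2\}$ |
| $\mathcal L_{\rm aff}$ | Condition number $\beta$ | $c/(\beta^2\log(e\beta))$ |
| Laplace or reverse KL | Gaussian | None |
| Diagonal or $y$-independent covariance | Gaussian | None |

*Table 1: Guarantees under Assumption 1. The last two rows are explained in Section 6.*

## 4 Approximation rates

For a Gaussian prior, define the effective dimension of a design as

$$n_{\rm eff}(d)=\operatorname{tr}\big(\Sigma_0^{-1}\mathrm{Cov}(m_y)\big).$$

It is the fraction of prior variance that the experiment explains, summed over directions.

**Theorem 1.** *Under Assumption 1 and a Gaussian prior, $n_{\rm eff}\le\min\{n,2\mathcal L_0\}$, and*

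$$0\le\mathrm{EIG}(d)-\mathcal L_0(d)\le\min\{n_{\rm eff}(d),\ \mathcal L_0(d)\}.$$

**Theorem 2.** *Under the same assumptions, for every $K\ge0$,*

$$0\le\mathrm{EIG}(d)-\mathcal L_K(d)\le c_K\,n_{\rm eff}(d)\le2c_K\,\mathrm{EIG}(d),\qquad c_K=\min\left\{\frac3{K+2},\ \frac{81C_P}{(K+18)^2}\right\}.$$

*The rate is optimal. For $\theta\sim\mathcal N(0,1)$ and $y=\operatorname{sign}\theta$, we have $\mathrm{EIG}-\mathcal L_K\ge c/(K+1)^2$.*

**Theorem 3.** *Suppose Assumption 1 holds and $p(\theta)\propto e^{-W(\theta)}$, where $W\in C^2$ and $B_0\preceq\nabla^2W\preceq\beta B_0$ for some $B_0\succ0$. Then*

$$\mathcal L_{\rm aff}(d)\le\mathrm{EIG}(d)\le C\beta^2\log(e\beta)\,\mathcal L_{\rm aff}(d).$$

The proofs are in Appendix B. Each objective is a lower bound on the EIG for every value of the variational parameters. We therefore obtain at once a guarantee for joint training of the design and the approximation [17].

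**Corollary 1.** *Let $\alpha$ be the fraction in Table 1 for one of the three families. Suppose a design $\hat d$ and a member of the family bring the bound within $\delta$ of its supremum over designs and members. Then*

$$\mathrm{EIG}(\hat d)\ge\alpha\sup_d\mathrm{EIG}(d)-\delta .$$

## 5 Related work

**EIG estimation.** The variational gap can be reduced with importance samples [16, 17] or normalizing flows [10]. Multilevel Monte Carlo removes it at a cost governed by moments of the importance weights [18]. Doumbouya et al. [11] bound the EIG from both sides using covariance and Fisher information matrices. We know of no earlier bound on the ratio of the EIG to a variational objective that is uniform over log-concave likelihoods. Learned covariances are known to help diffusion models [3]. The new point in Theorem 2 is that the error is proportional to the information itself, with no smoothness constant.

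**Entropy and covariance.** Bobkov and Madiman [6] showed that the bound $G\le Cn$ for log-concave distributions is equivalent to Bourgain's slicing conjecture. Klartag and Lehec [22] proved the conjecture using a bound of Guan [19], and a recent preprint [27] gives the sharp constant $\frac12\log(2\pi/e)$. These results yield $\mathrm{EIG}-\mathcal L_0\le0.42\,n$, which gives no relative guarantee when the information per coordinate is small. For $B=0$, Lemma 1 is the slicing theorem with a non-sharp constant. Its new content is the replacement of $n$ by $\tau$.

**Sources of our techniques.** We start from the moment-measure estimate of Chen and Klartag [7], which builds on [21] and [14]. They discard a nonnegative curvature term, and we keep it. An earlier bound on the Stein discrepancy uses the Poincaré constant [8], but combined with Brascamp–Lieb it blows up as any $\lambda_i\to0$.

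The route from thin-shell estimates to slicing goes back to [13]. We use Eldan's stochastic localization [12] and its generator, with spectral potentials in the spirit of [19]. The Fisher information estimates in Lemma 2 adapt arguments from [23] and [15].

## 6 Examples

All examples are analytic. Details are in Appendix C.

### 6.1 Benchmarks and tightness

Theorems 1 and 2 apply to the A/B test and preference models of [16]. They also apply to the death process of [16] with $\theta$ the logarithm of the rate. In that case the log-normal family used there is our Gaussian family. The mixed effects model is covered if its scale variables are held fixed. The extrapolation and CES models are not covered.

Next, let $y$ record the signs of the coordinates of $\theta\sim\mathcal N(0,I_n)$. Then

$$\mathrm{EIG}=n\log2,\qquad\mathcal L_0=-\tfrac n2\log(1-2/\pi),\qquad n_{\rm eff}=2n/\pi .$$

The worst-case ratio $\mathrm{EIG}/\mathcal L_0$ therefore lies between $1.36$ and $2$.

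In this example, 26 layers recover 90% of the EIG for every $n$. By contrast, the adaptive contrastive bound [17] with $L$ samples is at most $\mathcal L_{\rm post}+\log(L+1)$. With a Gaussian proposal it needs $L+1\ge e^{0.11n}$ to reach the same accuracy.

### 6.2 Baselines

**Proposition 1.** *For each criterion below and each $\varepsilon>0$, there is a two-design problem with a Gaussian prior, satisfying Assumption 1, in which the criterion selects a design with at most $\varepsilon$ times the optimal EIG:*

1. *the Laplace estimate of the EIG;*
2. *the bound (1), with a Gaussian $q$ fitted by reverse KL;*
3. *the best Gaussian bound with diagonal covariance;*
4. *the best Gaussian bound whose covariance does not depend on $y$.*

The first two items give a worst-case basis for the preference in [16] for forward-KL training over both alternatives.

### 6.3 The role of the assumptions

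Log-concavity cannot be dropped. Take $\theta\sim\mathcal N(0,1)$ and $p(y=\pm1|\theta)=(1\pm f(\theta))/2$, where $f\neq0$ is bounded by 1 and orthogonal to $1,\theta,\theta^2$ under the prior. Then $\mathcal L_0=0<\mathrm{EIG}$.

Theorem 3 also needs some condition on the prior. Take $\theta$ uniform on $[-1,1]$ and $p(y=\pm1|\theta)=(1\pm\theta)/2$. Both posteriors have full support, so $\mathcal L_{\rm aff}=0<\mathrm{EIG}$.

## 7 Discussion

We have shown that variational BOED finds provably informative designs in a large class of models, even when the variational posterior is inaccurate. As a by-product, Shannon information and posterior-covariance D-optimality agree within a factor of two for Gaussian priors and log-concave likelihoods.

The results control the gap of the family. They do not bound the cost of learning the amortization maps or of optimizing over designs. The constant in Theorem 3 is large, and we do not know the sharp constant in Theorem 1. It also remains open whether some comparably simple family achieves a constant factor for every log-concave prior.

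## A Details for variational families

A random vector is isotropic if it has mean zero and covariance $I$. For such $X$ we write $T_{ijk}=\mathbb E[X_iX_jX_k]$. For a vector field $g$ we write $(Dg)_{ij}=\partial_jg_i$. Matrix and tensor norms are Hilbert–Schmidt.

We use the classical Brascamp–Lieb, log-Sobolev and Talagrand inequalities and de Bruijn's identity [2]. We also use three recent results about an isotropic log-concave $X$.

**(F1)** [7, equations (11), (23) and Lemmas 3.3–3.5]. Suppose $X$ has density $e^{-V}$ on a bounded open convex set, where $V$ and all its derivatives are bounded. Then there is a bounded, symmetric, positive definite matrix field $S$ with $\mathbb ES=I$ and $\mathbb E[X\cdot g]=\mathbb E\operatorname{tr}(S\,Dg)$ for smooth $g$. Moreover,

$$\mathbb E\operatorname{tr}S^2=D_2+Q_2+\mathbb E\operatorname{tr}(S^3\nabla^2V)$$

for numbers $Q_2\ge D_2\ge\mathbb E\operatorname{tr}S^2-n$. Consequently,

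$$\mathbb E\|S-I\|^2+\mathbb E\operatorname{tr}(S^3\nabla^2V)\le n.\tag{4}$$

**(F2)** [5]. For smooth $f$, $\operatorname{Var}f(X)\le C_P\,\mathbb E|\nabla f(X)|^2$, with $C_P$ universal.

**(F3)** [24, proof of Theorem 1.1]. For every $i$, $\sum_{j,k}T_{ijk}^2\le8$.

Of these three, Theorem 1 and the bound $3/(K+2)$ use only (F1).

### A.1 Gaussian posterior: proof of Lemma 1

**Step 1: a Stein inequality.** Let $X$ be isotropic and $B$-log-concave. Rotate so that $B=\operatorname{diag}(\lambda_i)$, and put $Q=I+2B=\operatorname{diag}(\kappa_i)$. We claim that

$$\big(\mathbb E[X\cdot g-\operatorname{div}g]\big)^2\le\tau\;\mathbb E\operatorname{tr}\big(Dg^\top Q^{-1}Dg\big)\tag{5}$$

for every smooth $g$ such that $g$ and $Dg$ have polynomial growth.

First assume the regularity in (F1), and let $E=S-I$. Since $E\succeq-I$, we have $S^3\succeq I+3E+2E^2$. Also $\nabla^2V\succeq B\succeq0$ and $\mathbb EE=0$, so

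$$\mathbb E\operatorname{tr}(S^3\nabla^2V)\ge\mathbb E\operatorname{tr}(S^3B)\ge\operatorname{tr}B+2\,\mathbb E\operatorname{tr}(E^2B).$$

By (4), $\mathbb E\operatorname{tr}(EQE)\le n-\operatorname{tr}B=\tau$. Since $\mathbb E[X\cdot g-\operatorname{div}g]=\mathbb E\operatorname{tr}(E\,Dg)$, Cauchy–Schwarz gives (5).

For general $X$, convolve with $\mathcal N(0,\delta I)$. The result has a smooth positive density and is $B(I+\delta B)^{-1}$-log-concave by Prékopa's theorem. Restrict it to a large ball and standardize. Along a suitable sequence, these regular laws converge to that of $X$ weakly and in all moments, and their curvature matrices converge to $B$. Thus (5) passes to the limit.

Now put $\Theta=\sum_{ijk}\kappa_iT_{ijk}^2$, and apply (5) to $g_i(x)=\kappa_i\sum_{jk}T_{ijk}x_jx_k$. The left side is $\Theta^2$ and the right side is $4\tau\Theta$. Hence

$$\Theta\le4\tau.\tag{6}$$

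If $\tau=0$, then (5) is Stein's characterization of the standard Gaussian, so $G=\Lambda=0$.

**Step 2: a minimizer exists.** Fix $\varepsilon>0$, and let $F$ be either of

$$F_1=(1+\varepsilon)\tau-G,\qquad F_2=\left(\tfrac13+\varepsilon\right)\tau+\tfrac16\Lambda-G,$$

with $F_2=+\infty$ when $B$ is singular. By affine invariance, it suffices to show $F\ge0$ on pairs $(\mu,B)$ with $\mu$ isotropic and $B$-log-concave. For such pairs, $0\preceq B\preceq I$.

In a fixed dimension, isotropic log-concave densities have a common exponentially decaying envelope [20]. Every sequence of them has a subsequence converging almost everywhere to another such density [9]. Entropy converges along this subsequence by dominated convergence. If the matrices $B$ also converge, $B$-log-concavity passes to the limit. Hence $F$ attains its minimum at some $(\mu,B)$, with $B\succ0$ in the case of $F_2$.

**Step 3: the minimizer is Gaussian.** Take $Q$ as in Step 1. For small $v\in\mathbb R^n$ and $t\ge0$, define

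$$\mu_{v,t}(dx)=Z(v,t)^{-1}e^{v\cdot x-t\,x^\top Qx/2}\,\mu(dx).$$

This law is $(B+tQ)$-log-concave, so $F(\mu_{v,t},B+tQ)$ is minimal at $(0,0)$. At that point $\mathcal DF\ge0$, where

$$\mathcal D=\partial_t+\tfrac12\sum_k\kappa_k\,\partial_{v_k}^2 .$$

The $t$-derivative is one-sided. The exponential tails of $\mu$ justify differentiating under the integral.

All derivatives below are taken at $(0,0)$. Because $\mu$ is centered, $\mathcal D\log Z=0$ and $\mathcal D\,\mathbb E_{v,t}f=0$ for each fixed $f$. The mean $m$ and covariance $A$ of $\mu_{v,t}$ satisfy

$$\partial_{v_k}m=e_k,\qquad\partial_{v_k}A_{ij}=T_{ijk},\qquad\mathcal DA=-Q.$$

It follows that $\mathcal D\log\det A=-\operatorname{tr}Q-\Theta/2$. The entropy is

$$H[\mu_{v,t}]=\mathbb E_{v,t}V-v\cdot m+\tfrac t2\,\mathbb E_{v,t}[x^\top Qx]+\log Z,$$

so $\mathcal DH=-\frac12\operatorname{tr}Q$. Therefore

$$\mathcal DG=-\frac\Theta4,\qquad\mathcal D\tau=-\sum_i\kappa_i(1-\lambda_i),\qquad\mathcal D\Lambda=\frac\Theta2-\sum_i\kappa_i\frac{1-\lambda_i}{\lambda_i}.$$

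By (6) and $\kappa_i\ge1$, we get $\mathcal DF_1\le-\varepsilon\tau$. Using also $(1+2\lambda)^2\ge8\lambda$, we get

$$\mathcal DF_2\le\sum_i(1-\lambda_i)\left[\frac43-\frac{(1+2\lambda_i)^2}{6\lambda_i}\right]-\varepsilon\tau\le-\varepsilon\tau .$$

In both cases $\mathcal DF\ge0$ forces $\tau=0$, so the minimum of $F$ is zero. Letting $\varepsilon\to0$ proves the lemma. ∎

### A.2 Layered posterior: proof of Lemma 2

The claim about the curvature of $\theta|z$ follows from Bayes' rule. Standardize $\theta$ to an isotropic $X$, and take $B,Q$ as in A.1. Observing $z$ is equivalent to observing $Y=\sqrt\rho X+\sqrt{1-\rho}\,Z$, with $Z$ standard Gaussian. Let $f_Y$ be the density of $Y$, and put

$$s(y)=y+\nabla\log f_Y(y),\qquad J_\rho=\mathbb E[s(Y)s(Y)^\top].$$

**Fisher information.** For smooth compactly supported $g$, put $\tilde g(x)=\mathbb E\,g(\sqrt\rho x+\sqrt{1-\rho}Z)$. Integration by parts gives

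$$\mathbb E[s(Y)\cdot g(Y)]=\sqrt\rho\;\mathbb E[X\cdot\tilde g(X)-\operatorname{div}\tilde g(X)],$$

$$\partial_j\tilde g_i=\sqrt h\;\mathbb E_Z[g_iZ_j],\qquad\partial_j\partial_k\tilde g_i=h\,\mathbb E_Z[g_i(Z_jZ_k-\delta_{jk})].$$

By (5) and Bessel's inequality, $(\mathbb E[s\cdot g])^2\le\rho h\tau\,\mathbb E[g^\top Q^{-1}g]$.

For a second estimate, note that linear fields contribute zero to the left side of (5). We may therefore replace $D\tilde g$ there by $D\tilde g-\mathbb ED\tilde g$. By (F2) and Bessel's inequality,

$$\mathbb E\|D\tilde g-\mathbb ED\tilde g\|^2\le C_P\,\mathbb E\|D^2\tilde g\|^2\le2C_Ph^2\,\mathbb E|g|^2.$$

Duality in $L^2(f_Y)$ turns the two estimates into

$$\operatorname{tr}(J_\rho Q)\le\rho h\tau,\qquad\operatorname{tr}J_\rho\le2C_P\rho h^2\tau.\tag{7}$$

**Cost of a layer.** De Bruijn's identity reads $G(Y)=\int_0^\rho\frac{\operatorname{tr}J_r}{2r}\,dr$. For $\rho\le1/3$, the first bound in (7) gives

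$$G(Y)\le\tfrac\tau2\big(-\rho-\log(1-\rho)\big)\le\tfrac13\tau\rho^2.$$

The second gives $G(Y)\le\frac34C_P\tau\rho^3$.

**Change in the deficit.** Tweedie's formula gives $\sqrt\rho\,\mathbb E[X|Y]=\rho Y+(1-\rho)s(Y)$. Since $\mathbb E[s(Y)Y^\top]=0$, we have $\mathbb E\,\mathrm{Cov}(X|Y)=(1-\rho)I-(1-\rho)^2J_\rho/\rho$. Hence

$$\mathbb E\tau'=(1-\rho)\tau+\frac{(1-\rho)^2}{\rho}\operatorname{tr}\big(J_\rho(B+hI)\big).$$

The last term is nonnegative. If $\rho\le1/3$, then $h\le1/2$, and so $B+hI\preceq\frac{1+h}3Q$. By (7), the last term is then at most $\rho\tau/3$. ∎

### A.3 Affine posterior: proof of Lemma 3

Write $\ell=e^{-U}$. The convex Lipschitz functions $\inf_z\{U(z)+j|x-z|\}$ increase to $U$ almost everywhere as $j\to\infty$. Along this sequence $b$, $P$ and the covariance converge, and KL divergence is lower semicontinuous. We may therefore assume that $U$ is Lipschitz.

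**The localization process.** Put $R=W-|x|^2/2$, and define

$$W_t=R+\tfrac12x^\top B_tx-v_t\cdot x,\qquad\pi_t\propto e^{-W_t},\qquad\mu_t\propto e^{-W_t-U}.$$

Let $m$ and $A$ be the mean and covariance of $\mu_t$. Given a Lipschitz function $\kappa$ with values in $[1,50]$ and a Brownian motion $w$, solve

$$dv=Qm\,dt+Q^{1/2}dw,\qquad dB=Q\,dt,\qquad Q=B^{1/2}\kappa(B^{1/2}AB^{1/2})B^{1/2},$$

starting from $(v,B)=(0,I)$. The coefficients are locally Lipschitz, $e^tI\preceq B_t\preceq e^{50t}I$, and $\partial_vm=A\preceq I$. So the solution exists for all time. For fixed $f$ we have the usual identity $d\,\mathbb E_{\mu_t}f=\mathrm{Cov}_{\mu_t}(f,x)Q^{1/2}dw$ [12].

Define $b$ and $P$ from $(W_t,\mu_t)$. Also put

$$M=I-\mathrm{Cov}_{\mu_t}(\nabla W_t,x),\qquad D=\mathrm{KL}(\mu_t\|\pi_t),\qquad\delta=m-\mathbb E_{\pi_t}x.$$

Writing $\mathcal D$ now for the drift, Itô's formula gives

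$$db=-MQ^{1/2}dw,\quad\mathcal DP=MQM^\top,\quad\mathcal DA=-AQA,\quad\mathcal DD=-\tfrac12\delta^\top Q\delta .$$

The log-Sobolev inequality gives $0\le D_t\le\frac12e^{-t}\,\mathrm{Lip}(U)^2$.

**Three potentials.** Let $\varphi$ vanish on $[1/50,\infty)$ and satisfy $\lambda\varphi'(\lambda)=-(1-50\lambda)_+^2$. Then $\varphi\in C^2(0,\infty)$ and $0\le\varphi(\lambda)\le\log_+\frac1{50\lambda}$. With $\lambda_i$ the eigenvalues of $AB$, set

$$u=b^\top B^{-1}b,\qquad\sigma=\operatorname{tr}(B^{-1}P),\qquad\Phi=\sum_i\varphi(\lambda_i),\qquad\Psi=u+50\,\Phi+10^5\sigma .$$

These are invariant under linear changes of coordinates. At each time we compute in coordinates where $B=I$, $A=\operatorname{diag}(\lambda_i)$ and $Q=\operatorname{diag}(\kappa_i)$. In these coordinates $0\preceq\nabla^2R\preceq\eta_tI$, where $\eta_t=(\beta-1)e^{-t}$. If $M_i$ denotes the $i$th column of $M$, then

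$$\mathcal Du=-b^\top Qb+\sum_i\kappa_i|M_i|^2,\qquad\mathcal D\sigma=\sum_i\kappa_i\big(|M_i|^2-P_{ii}\big).\tag{8}$$

Since $U$ is convex, the Brascamp–Lieb inequality gives $\operatorname{Var}_{\mu_t}f\le\mathbb E_{\mu_t}[\nabla f^\top(\nabla^2W_t)^{-1}\nabla f]$. Applied to $f=a\cdot\nabla W_t-a'\cdot x$, it yields

$$a^\top Pa-2a^\top Ma'+a'^\top(I-A)a'\ge0.$$

Taking $a'=(I+A)M^\top a$ shows that $P\succeq M(I+A)M^\top\succeq0$. In particular,

$$\sigma\ge\sum_i(1+\lambda_i)|M_i|^2,\qquad P_{ii}\ge M_{ii}^2.\tag{9}$$

Let $T$ be the third-moment tensor of the standardized $\mu_t$. By the Hessian formula for spectral functions [25],

$$\mathcal D\Phi=\sum_i\kappa_i\lambda_i(1-\lambda_i)\varphi'(\lambda_i)+\frac12\sum_{ijk}\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{\lambda_i-\lambda_j}\,\lambda_i\lambda_j\,\kappa_k\lambda_k\,T_{ijk}^2,\tag{10}$$

where the quotient means $\varphi''(\lambda_i)$ if $\lambda_i=\lambda_j$. The function $\varphi'$ is 1-Lipschitz in the variable $1/\lambda$. So the quotient times $\lambda_i\lambda_j$ is at most 1, and it vanishes when both eigenvalues are at least $1/50$. If all $\kappa_k\lambda_k\le1$, then (F3) bounds the second term of (10) by $8\,\#\{i:\lambda_i<1/50\}$.

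**Step 1: if $\beta\le1+1/50$, then $D_0\le2\Psi_0$.** Let $\kappa$ equal 50 on $[0,1/100]$, equal 1 on $[1/50,\infty)$, and be linear in between. Then $\kappa_i\lambda_i\le1$. Put

$$N=\#\{i:\lambda_i<1/100\},\qquad\Upsilon=\sum_{i:\,\lambda_i\ge1/100}|M_i|^2.$$

We have $M_i=(1-\lambda_i)e_i-\mathrm{Cov}(\nabla R,x_i)$. By Brascamp–Lieb and Cauchy–Schwarz, the last vector has norm at most $\eta_t\sqrt{\lambda_i}$. This has two consequences. First, $|M_i|^2-P_{ii}\le|M_i|^2-M_{ii}^2\le\eta_t^2\lambda_i$. Second, $\frac12\le|M_i|^2\le2$ whenever $\lambda_i<1/50$, so at most $N+2\Upsilon$ eigenvalues lie below $1/50$.

Equations (8)–(10) now give

$$\mathcal Du\le-b^\top Qb+50(\Upsilon+2N),\qquad\mathcal D\Phi\le16\Upsilon-4N,\qquad\mathcal D\sigma\le-\frac\Upsilon{100}+\eta_t^2(N+2\Upsilon).$$

For $\Phi$, each eigenvalue below $1/100$ contributes at most $-12$ to the first sum in (10). For $\sigma$, we wrote $\kappa_i=1+(\kappa_i-1)$ and applied (9) to the first part. Since $\eta_t\le1/50$, the three bounds combine to give $\mathcal D\Psi\le-b^\top Qb$.

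Next, $\mathbb E_{\pi_t}\nabla W_t=0$ implies $\delta=b-(\mathbb E_{\mu_t}\nabla R-\mathbb E_{\pi_t}\nabla R)$. By Talagrand's inequality, the bracket has squared norm at most $2\eta_t^2D$. Hence

$$\mathcal DD\ge-b^\top Qb-100\,\eta_t^2D.$$

Put $a_t=\exp\big(100\int_0^t\eta_s^2ds\big)\le2$. Then $a_tD_t-2\Psi_t$ has nonnegative drift and is bounded above, so it is a submartingale. Therefore $D_0-2\Psi_0\le2\,\mathbb ED_t$, which tends to zero.

**Step 2: general $\beta$.** Run the process with $\kappa\equiv1$ until time $t_0=\log(50\beta)$. Talagrand's inequality gives $|\delta|^2\le2D$, so $\mathcal DD\ge-D$. At time $t_0$, Step 1 applies after rescaling. Hence

$$D_0\le e^{t_0}\,\mathbb ED_{t_0}\le100\beta\,\mathbb E\Psi_{t_0}.$$

It remains to bound $\mathbb E\Psi_{t_0}$. By (8) and (9), $\mathcal D\sigma\le0$ and $\mathcal Du\le\sigma$.

In place of $\Phi$ we track $\tilde\Phi=\sum_i\varphi(e^{t_0-t}\lambda_i)$. This equals $\operatorname{tr}\varphi(e^{t_0}A)$ in the original coordinates, and it agrees with $\Phi$ at time $t_0$. Let $\tilde N$ count the indices with $e^{t_0-t}\lambda_i<1/50$. The first-order part of $\mathcal D\tilde\Phi$ is at most $\tilde N$, and the second-order part is at most $8\tilde N$, as in (10).

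Since $P\succeq0$, we have $\mathrm{Cov}(\nabla W_t)\preceq(1+\eta_t)I$. Each counted index therefore satisfies

$$M_{ii}\ge1-\sqrt{(1+\eta_t)\lambda_i}\ge\tfrac45.$$

By (9), $\tilde N\le2\sigma$. It follows that $u+50\tilde\Phi+\big(10^5+901(t_0-t)\big)\sigma$ is a nonnegative supermartingale on $[0,t_0]$. In terms of the initial quantities,

$$\mathbb E\Psi_{t_0}\le|b|^2+50\sum_i\log_+\frac1{2500\,\beta\lambda_i}+(10^5+901t_0)\operatorname{tr}P.$$

This proves the lemma. ∎

## B Details for approximation rates

**Proof of Theorem 1.** Apply Lemma 1 to each posterior, with $B=\Sigma_0^{-1}$. The law of total variance gives $\mathbb E\tau=n_{\rm eff}$, and (2) gives $\mathbb E\Lambda=2\mathcal L_0$. The claims follow from (2) and $\tau\le\min\{n,\Lambda\}$. ∎

**Proof of Theorem 2, upper bound.** Call $a_K$ *achievable* if some $K$ layers make the gap (3) at most $a_K\tau$ for every $B$-log-concave law. By Lemma 1, $a_0=1$ is achievable. Suppose $a_K$ is achievable, and place one layer from Lemma 2 in front of the others. For any $\rho\le1/3$, this achieves

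$$a_{K+1}=\min\left\{\tfrac13\rho^2,\ \tfrac34C_P\rho^3\right\}+\left(1-\tfrac23\rho\right)a_K .$$

Taking $\rho=1/3$ throughout achieves $\frac16+\frac56(\frac79)^K$, which is at most $3/(K+2)$ for $K\le7$. For $K\ge7$, take $\rho=a_K=3/(K+2)$. Then $a_{K+1}\le\rho-\rho^2/3\le3/(K+3)$. So $3/(K+2)$ is achievable for all $K$.

For the second rate, put $j=K+18$ and $a_K=81C_P/j^2$, so that $a_0\ge1$. Taking $\rho=6/j$ gives

$$a_{K+1}\le\frac{81C_P}{j^2}\left(1-\frac2j\right)\le\frac{81C_P}{(j+1)^2}.$$

Averaging over $y$ bounds the gap by $c_Kn_{\rm eff}$. By Theorem 1, $n_{\rm eff}\le2\,\mathrm{EIG}$. ∎

**Proof of Theorem 2, lower bound.** Fix any choice of the $\Gamma_k$. Given $(y,z_{\le k})$, the law of $\theta$ is a Gaussian truncated to a half-line. Let $A_k$ be its variance and $T_k$ its skewness. Let $\tau_k$ be its deficit relative to the precision of that Gaussian, so that $\tau_0=2/\pi$.

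Put $\rho_k=A_{k-1}/(A_{k-1}+\Gamma_k)$ for $k\le K$, and $\rho_{K+1}=1$. Summing the lower bound on $\mathbb E\tau'$ from Lemma 2 gives

$$\tau_0\le\sum_{k=1}^{K+1}\mathbb E[\rho_k\tau_{k-1}].\tag{11}$$

We next show that $|T_k|\ge c\tau_k$. Let $\nu(a)$ be the mean of a standard Gaussian conditioned to exceed $a$. This law has deficit $\nu'=\nu(\nu-a)$. Its third cumulant is $\nu''=\nu[(\nu-a)(2\nu-a)-1]$, which is positive [30]. So the ratio of skewness to deficit is positive and continuous in $a$. The ratio tends to $\infty$ as $a\to-\infty$. It tends to 2 as $a\to\infty$, where the standardized law becomes exponential. It is therefore bounded below.

Let $Y$ be a standardized log-concave variable with density $f$, and let $\gamma$ be the standard Gaussian density. By Cauchy–Schwarz,

$$(\mathbb EY^3)^2\le(2\,\mathbb EY^6+30)\int(\sqrt f-\sqrt\gamma)^2\le C\,G(Y).$$

The $k$th conditional law in (3), for $k=1,\dots,K+1$, is log-concave with skewness $\rho_k^{3/2}T_{k-1}$. Since $\tau_{k-1}\le1$, the gap is at least $c\sum_k\mathbb E[(\rho_k\tau_{k-1})^3]$. By Jensen's inequality and (11), this is at least $c\,\tau_0^3/(K+1)^2$. ∎

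**Proof of Theorem 3.** Change coordinates so that $B_0=I$. Fix $y$, and let $m,b,P,\lambda_i$ refer to the posterior, in an eigenbasis of its covariance. Call an index $i$ *narrow* if $\log\frac1{\beta\lambda_i}>3$, and let $N$ be the number of narrow indices.

Let $F$ be diagonal, with $F_{ii}=(\beta\lambda_i)^{-1/2}$ for narrow $i$ and $F_{ii}=1$ otherwise. Use the affine map $\theta\mapsto\theta+\xi$, where $\xi=(F-I)(\theta-m)-b/\beta$. Since $\nabla^2W\preceq\beta I$,

$$\log\frac{q(\theta|y)}{p(\theta)}\ge-\nabla W\cdot\xi-\frac\beta2|\xi|^2+\log\det F.$$

Because $P\succeq0$, the posterior covariance of $\nabla W$ is at most $\beta I$. Taking posterior expectations, we get $\mathbb E[-\nabla W\cdot\xi]\ge|b|^2/\beta-N$ and $\mathbb E|\xi|^2\le|b|^2/\beta^2+N/\beta$. Averaging over $y$ gives

$$\mathcal L_{\rm aff}\ge\frac{\mathbb E|b|^2}{2\beta}+\frac12\,\mathbb E\sum_i\Big(\log\frac1{\beta\lambda_i}-3\Big)_+.\tag{12}$$

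Under the prior, $\mathbb E\nabla^2W=\mathbb E[\nabla W\nabla W^\top]$. The law of total variance then gives $\mathbb E\operatorname{tr}P=\mathbb E|b|^2$. The EIG is the expected KL divergence from posterior to prior, so averaging Lemma 3 over $y$ and applying (12) completes the proof. ∎

## C Example details

**Death process.** With $\theta$ the logarithm of the rate, the likelihood is a constant times a product of powers of $e^{-te^\theta}$ and $1-e^{-te^\theta}$. The first factor is log-concave. The second is the distribution function of a log-concave density, so it is log-concave too.

**Contrastive bound.** The bound of [17] divides $p(y|\theta_0,d)$ by an average of $L+1$ importance weights, one of which belongs to the generating sample $\theta_0$. Dropping the other $L$ weights gives the upper bound $\mathcal L_{\rm post}+\log(L+1)$.

**Proof of Proposition 1.** The prior is standard Gaussian. Let $d_a$ observe $\theta_1$ in Gaussian noise, with the noise level chosen so that $\mathrm{EIG}(d_a)=a$. All four criteria are exact for $d_a$.

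For items 1 and 2, take $n=1$ and the logistic design $p(y|\theta)=(1+e^{-ys\theta})^{-1}$, $y=\pm1$. Its EIG lies in $(0,\log2]$. By symmetry we consider only $y=1$.

1. The posterior mode is $t/s$, where $t(1+e^t)=s^2$. The curvature there is $1+t/(1+e^{-t})$, which diverges with $s$. For any $a$, the Laplace criterion therefore prefers the logistic design to $d_a$ once $s$ is large.

2. Up to a bounded term, the reverse KL objective is $\mathrm{KL}(q\|p(\theta))+s\,\mathbb E_q\max(-\theta,0)$. It is $\mathcal O(\log s)$ at $q=\mathcal N(1,1/s)$, so the minimizer has $\mathbb E_q\max(-\theta,0)\to0$. Its mean and variance thus leave every compact subset of $\mathbb R\times(0,\infty)$. The posterior moments converge to those of the half-normal, so (1) tends to $-\infty$. The criterion then prefers the uninformative design $d_0$.

3. Let $n=2$, and observe $(\theta_1+\theta_2)/\sqrt2$ in Gaussian noise. The EIG diverges as the noise vanishes. Both marginal posterior variances stay above $1/2$, so the diagonal bound is at most $\log2$. The criterion prefers $d_1$.

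4. Let $n=1$. With probability $1/2$ observe $\theta$ in Gaussian noise, and otherwise observe a blank. The EIG diverges as the noise vanishes. The bound is $-\frac12\log\mathbb E\Sigma_y\le\frac12\log2$, so the criterion prefers $d_1$. ∎
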